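# Steering Simulated Annealing on Random Landscapes with State-Dependent Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feedback schedule lets the temperature of simulated annealing react to the state of the search. We ask how much control over the search this provides.

We consider single-flip Metropolis annealing on $\{0,1\}^N$ for large $N$. The cost is an arbitrary 1-Lipschitz function plus independent Gaussian noise of standard deviation at least $K\sqrt{\log N}$, where $K$ is an absolute constant. With probability at least $1-2^{-N}$, every target state can be reached from every starting state in a polynomial expected number of steps. It suffices to let the temperature be a three-valued function of the current state. This function depends on the target and on the whole landscape, so the result is a controllability theorem and not an efficient algorithm.

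For the random energy model with a uniform start, every predetermined schedule needs exponential time to reach the optimum, even if it is tailored to the landscape. In this model we obtain the same separation for convergence to the Gibbs distribution at any fixed positive temperature.

KEYWORDS: SIMULATED ANNEALING, FEEDBACK TEMPERATURE SCHEDULE, CONTROLLED MARKOV CHAINS, RANDOM ENERGY MODEL, PERCOLATION

## 1 Introduction

Simulated annealing looks for the minimum of a cost function $c$ on a finite set by repeatedly proposing a random neighbour $y$ of the current state $x$. At temperature $t$ the proposal is accepted with the Metropolis probability

$$\alpha(x,t,y)=\exp\big(-(c(y)-c(x))^+/t\big). \tag{1}$$

For a fixed cost function and a predetermined cooling schedule, convergence and its rate are well understood, see [10], [2].

Kolonko and Tran [13] let the temperature depend on the search, so that it can be adapted to the landscape. They proved that the process approaches the steady state at $\vartheta_0>0$ if the temperature converges to $\vartheta_0$. They left open whether it gets there faster than the chain held at $\vartheta_0$. Behind this lies a broader question: what can be achieved by the best adaptation of the temperature to the landscape?

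The control looks weak. The temperature is a single number, chosen before the candidate is drawn. It cannot prevent a downhill move, and it cannot favour an expensive neighbour over a cheaper one.

We show that on sufficiently noisy landscapes over $\{0,1\}^N$ this control is nevertheless complete: three temperatures steer the process to any prescribed state in polynomial expected time. The landscapes covered include Derrida's random energy model (REM) [6]. For the REM with a uniform start, we also show that even the best predetermined schedule for the given landscape needs exponential time. Together these results settle the question from [13] for the REM. A suitable feedback schedule reaches the steady state exponentially faster, whereas a rule with a short description that sees only costs and decisions still needs exponential time.

The positive results concern the existence of schedules. They cannot give a fast black-box algorithm, since $L$ evaluations of an REM cost function include its minimizer with probability at most $L2^{-N}$.

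The closest earlier work is the following.

- Gao, Xu and Zhou [9] characterize optimal state-dependent temperatures for Langevin diffusions by a Hamilton–Jacobi–Bellman equation. Hoffmann and Schön [12] design schedules for reaching chosen basins. Both use global knowledge of the landscape, as we do, but neither bounds the hitting time polynomially in the dimension.
- Wegener [16] separates cooling from constant temperature. Chen, Mikulincer, Reichman and Wein [3] construct independent set instances that defeat all adaptive schedules. Our result rules out such lower bounds for the noisy landscapes considered here.
- At constant temperature the REM has an exponentially small spectral gap [8]. The preprint [4] states polynomial hitting times for a transformed REM. Its chain uses only observed costs and parameters tuned to the minimal value, so that statement conflicts with the black-box bound above, and we do not use it.

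The idea that local heating redirects a thermal process goes back to Landauer [14]. Our percolation argument adapts the subcube and sprinkling methods of Ajtai, Komlós and Szemerédi [1] and of Erde, Kang and Krivelevich [7]. The new ingredient is a network of small basins in which the temperature selects the exit.

Section 2 fixes the model, and Section 3 contains the controllability theorem. Section 4 gives the lower bounds, and Section 5 treats convergence to the steady state. Section 6 sums up. All proofs are in the appendix.

## 2 Simulated Annealing on a Random Landscape

Let $S=\{0,1\}^N$ with the Hamming distance $d$. Two states are neighbours if they differ in one coordinate. Addition is modulo 2, and $e_i$ is the $i$-th unit vector.

**Definition 1**

(i) At time $n$ the *state* is $X_n$. A *feedback schedule* chooses the *temperature* $T_n$ as a function of the history $(X_0,Y_1,Z_1,\dots,Y_n,Z_n)$. Afterwards the *candidate* $Y_{n+1}$ is drawn uniformly from the neighbours of $X_n$. With probability $\alpha(X_n,T_n,Y_{n+1})$ we put $Z_{n+1}=1$ and $X_{n+1}=Y_{n+1}$. Otherwise $Z_{n+1}=0$ and $X_{n+1}=X_n$.

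(ii) An *open-loop schedule* is a deterministic sequence in $[0,\infty]$, not necessarily monotone. At $0$ and $\infty$, formula (1) is understood as a limit.

(iii) A *blind rule* is a measurable map that computes $T_n$ from $n$, the observed costs $c(X_0),c(Y_1),\dots,c(Y_n)$ and the decisions $Z_1,\dots,Z_n$.

The schedules of [13] have the form

$$T_{n+1}=\tau_{n+1}(X_n,T_n,Y_{n+1},Z_{n+1}). \tag{2}$$

This includes $T_n=\tau(X_n)$. With Metropolis acceptance, the two concrete schemes proposed in [13] are blind rules.

Our cost functions are

$$c(x)=f(x)+s\,\xi(x), \tag{3}$$

where the $\xi(x)$ are independent standard normal variables and $f$ is *Lipschitz*, meaning $|f(x)-f(y)|\le d(x,y)$. The REM is the case $f=0$, $s=\sqrt N$.

We write $\mathbb P,\mathbb E$ for the randomness of the landscape and $\mathbf P,\mathbf E$ for the process in a given landscape. The hitting time of $b\in S$ is $H_b=\inf\{n\ge0: X_n=b\}$.

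## 3 Control of the Solution Process

**Theorem 1**

*There are absolute constants $K,C,N_0\in\mathbb N$ with the following property. For $N\ge N_0$ and $s\ge K\sqrt{\log N}$ there are temperatures $0<t_1<t_2<t_3$, depending only on $N$ and $s$, such that the following holds with $\mathbb P$-probability at least $1-2^{-N}$.*

*For every Lipschitz $f$ and every $b\in S$ there is a map $\tau:S\to\{t_1,t_2,t_3\}$ for which the process with costs (3) and temperatures $T_n=\tau(X_n)$ satisfies*

$$\max_{x\in S}\ \mathbf E[H_b\mid X_0=x]\ \le\ N^C .$$

*The temperatures $t_1,t_2$ are of order $s(\log N)^{-3/2}$, and $t_3=s\sqrt N$.*

The target may be the minimizer of $c$ or a minimizer of $f$, and $f$ may be chosen after the noise is known. For $s=K\sqrt{\log N}$ the noise dominates $f$ locally. It changes each cost by only $O(\sqrt{N\log N})$, however, while the range of $f$ can be $N$. For Laplace noise the same proof works with a constant $s$.

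Some noise is necessary. Suppose $c(x)$ is minus the number of ones in $x$. Below $N/3$ ones, gaining a one is at least twice as likely as losing one, at every temperature. Hence every schedule needs exponential time to get from $(1,\dots,1)$ to $(0,\dots,0)$.

We now describe the structure behind Theorem 1. Let $\Phi$ be the standard normal distribution function. The *levels* $u(x)=N\Phi(\xi(x))$ are independent and uniform on $[0,N]$. Put $h=1-10^{-4}$. The absolute constants $m\ge30$ and $0<\delta<1-h$ are fixed in the proof of Lemma 1.

**Definition 2**

(i) A state is *low* if $u\le h$, *medium* if $h<u\le3$, and *high* if $u>3$. Low and medium states are called *marked*.

(ii) A *basin* is a connected component $B$ of the set of low states such that $|B|\le m$, $u\ge\delta$ on $B$, and $u>h+\delta$ on the set $\partial B$ of its outer neighbours.

(iii) A *gate* is a state $z$ with $1<u(z)\le2$ that has exactly two marked neighbours $y,y'$, both low, and is the only medium neighbour of each of them.

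(iv) The *basin graph* joins basins $B,B'$ if there is a gate with $y\in B$ and $y'\in B'$.

**Proposition 1**

*For large $N$, with probability at least $1-4^{-N}$ there is a family $\mathcal B$ of basins such that*

*(a) every state is within Hamming distance 15 of a basin in $\mathcal B$, and*

*(b) any two basins in $\mathcal B$ are within distance $N^{119}$ in the basin graph.*

The low states have density $h/N$, just under the percolation threshold. Their components are therefore typically small enough to confine a cold process. Their mean size, about $1/(1-h)$, is still large enough to offer several gates on average.

Warming the single state $y$ opens the gate $z$, while all other exits of the basin stay closed. In this way the process can follow any path of polynomial length in the basin graph. The third temperature is needed only for the first and last 15 steps.

## 4 Open-Loop Schedules and Blind Rules

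Since the map $\tau$ is chosen with knowledge of the landscape, we give the same knowledge to its competitors. The black-box bound of Section 1 then no longer applies, because a schedule of polynomial length has room to encode the minimizer.

**Theorem 2**

*Consider the REM with $X_0$ uniform on $S$. Let $N$ be large and $k,L\in\mathbb N$.*

*(a) Let $\mathcal R$ be a family of at most $2^k$ blind rules, fixed before the landscape is drawn. With $\mathbb P$-probability at least $1-2^{-N}$, all rules in $\mathcal R$ and all $b\in S$ satisfy*

$$\mathbf P(H_b\le L)\le 2(k+2N)(L+1)^2\,2^{-N}.$$

*(b) With $\mathbb P$-probability at least $1-2^{1-N}$, all open-loop schedules and all $b\in S$ satisfy*

$$\mathbf P(H_b\le L)\le 7N(L+1)^3\,2^{-N}.$$

Taking $L+1=\lfloor(2^N/(14N))^{1/3}\rfloor$ in (b) gives

$$\mathbf E H_b\ge 2^{N/3}/N$$

for all open-loop schedules and all targets simultaneously. Theorem 1 gives $N^C$ on the same landscapes.

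In (a), $k$ is the number of bits used to tune a rule to the instance. A blind rule thus needs $2^N/N^{O(1)}$ such bits to achieve polynomial expected time on typical landscapes.

## 5 Convergence to the Steady State

Let $\pi_{\vartheta_0}(x)\propto\exp(-c(x)/\vartheta_0)$, and let $\|\cdot\|$ denote the total variation distance, with values in $[0,1]$.

**Theorem 3**

*Consider the REM and fix $\vartheta_0>0$. There is $\varepsilon>0$ such that the following hold with $\mathbb P$-probability tending to 1 as $N\to\infty$.*

*(a) There is a schedule of the form (2), depending on the landscape, with $T_n\ge\vartheta_0$ for all $n$ and $T_n=\vartheta_0$ for $n\ge N^{C+2}$, such that for every starting state*

$$\|\mathbf P(X_n\in\cdot)-\pi_{\vartheta_0}\|\le e^{-\varepsilon N}\qquad\text{for all } n\ge N^{C+2}.$$

*(b) Let $X_0$ be uniform. Every open-loop schedule, and every member of a family of at most $2^{\lfloor e^{\varepsilon N}\rfloor}$ blind rules fixed in advance, satisfies*

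$$\|\mathbf P(X_n\in\cdot)-\pi_{\vartheta_0}\|\ge1-e^{-\varepsilon N}\qquad\text{for all } n\le e^{\varepsilon N}.$$

The schedule in (a) meets the hypotheses of Theorem 1 in [13]. It switches abruptly, so it is not one of the small-step schemes of Section 4 in that paper. Part (b) includes the chain held at $\vartheta_0$.

## 6 Summary

On Lipschitz landscapes over the cube with enough independent noise, a state-dependent temperature can take simulated annealing to any state in polynomial expected time. For the REM this yields an exponential separation from all open-loop schedules with a uniform start, both for optimization and for equilibration. A blind rule can match it only with exponentially much information about the landscape.

Our constants $K$ and $C$ are very large. We do not know whether the order $\sqrt{\log N}$ of the Gaussian noise is necessary, or whether a slowly varying temperature gives the same control.

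## Appendix

Throughout, $N$ is sufficiently large.

### A.1 Proof of Proposition 1

Adding low states can destroy basins and gates, so the usual sprinkling argument does not apply directly. We instead keep a quarter of the cube unexposed.

Write $S=Q\times\{0,1\}^2$ with $Q=\{0,1\}^{N-2}$. Call $00$ the *ground layer*, $11$ the *top layer*, and $10$, $01$ the *middle layers*. We identify $v\in Q$ with $(v,00)$. The *ground graph* consists of the basins and gates contained in the ground layer.

A point $p\in Q$ is a *port* if

- $p$ lies in a ground basin and its only medium neighbour is $(p,10)$,
- $1<u(p,10)\le2$, and
- all neighbours of $(p,10)$ other than $(p,00)$ and $(p,11)$ are high.

For ports $p,p'$ let $\rho(p,p')$ be the distance between their basins in the ground graph. A port $p$ is *rich* if at least $N^{118}$ ports $p'$ satisfy $\rho(p,p')\le N$. No ground state has a neighbour in the top layer, so none of these notions depends on the levels there.

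**Lemma 1**

*For suitable $m$ and $\delta$, with probability at least $1-2^Ne^{-N^2}$ every point of $Q$ is within distance 13 of a rich port.*

**Proof:** Reserve a set $J$ of $\lfloor\sqrt N\rfloor$ coordinates of $Q$. Steps 1–5 describe an exploration which, with probability at least $N^{-3}$, verifies that a given $v\in Q$ is a rich port. It inspects only states that differ from $v$ in at most one coordinate of $J$.

**1. Start.** To *open* a state is to inspect the levels of all its neighbours outside the top layer that have not yet been inspected. The marked ones among these are its *children*. Each line of descent of the exploration builds a tree of marked states. A coordinate is *free* if it belongs to $Q$, is not in $J$, and is not flipped by any edge of the current tree.

We inspect the root $(v,10)$ and make three successive openings. Each must produce exactly one child, so that the tree becomes a path

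$$(v,10),\ v,\ v',\ z.$$

We require that the last two edges flip free coordinates, that $v,v'$ have levels in $[\delta,h]$, and that the root and $z$ have levels in $(1,2]$. We stop as soon as a requirement fails. Otherwise $z$ is the *seed* of generation 0.

**2. Stages.** Each seed $z$ inherits a copy of the tree as it stands at the end of the stage, or the start, that produced it. In the *stage* of $z$ we open $z$ and then, one at a time, all low states found during this stage. Their children are added to the tree. We abandon the stage as soon as a child is reached by flipping a coordinate that is not free, or more than $m$ children have been found in total.

A stage *succeeds* if it is not abandoned and

- $z$ has exactly one child $y'$, which is low and has no medium child, and
- no state found has level in $[0,\delta)\cup(h,h+\delta]$.

The new seeds of a successful stage are the states found in it that have level in $(1,2]$ and are the only medium child of their parent. We continue up to generation $\ell=\lceil120\log_2N\rceil$. Every tree has $O(\log N)$ edges, so $N-O(\sqrt N)$ coordinates are always free.

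**3. Absence of interference.** We claim that whenever a ground state $w$ is opened, its neighbours in free coordinates are uninspected, and all its inspected neighbours except its parent are high.

Consider first the inspections made in the same line of descent. All marked states they revealed belong to the current tree. The edges of this tree flip distinct coordinates, so tree distance equals Hamming distance. Hence the parent is the only tree state adjacent to $w$. If $i$ is free, all tree states agree in coordinate $i$. Then $w$ is the only tree state adjacent to $w+e_i$, so $w+e_i$ has not been inspected in this line.

Now let $z_1\ne z_2$ be seeds produced by the same stage. They are leaves with different parents, so they differ in at least three coordinates of $Q$. These coordinates are never free again in either line. States opened in the two lines are therefore at distance at least 3 and have no common neighbour. This proves the claim.

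It follows that after a successful start, $\{v,v'\}$ is a basin and $v$ is a port. After a successful stage, the low states found form a ground basin, and $z$ is a gate joining it to the basin of the parent of $z$. For the last assertion, note that the parent of a seed itself has a low parent, so the seed is its only medium neighbour.

**4. Growth.** By step 3 the start succeeds with probability of order $N^{-2}$. Each of the two prescribed marked states costs a factor of order $1/N$, and the other requirements have probability bounded away from zero.

At an opening within a stage, a child in a coordinate that is not free appears with conditional probability $O(N^{-1/2})$. The levels of the other children converge in total variation to a Poisson process of rate 1 on $[0,3]$, uniformly in the past. A stage has at most $m+1$ openings. So the conditional law of its number of new seeds converges, uniformly in the past, to the law of the corresponding number $\nu\le m$ in the tree with Poisson offspring.

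In that tree the low descendants of $y'$ form a subcritical branching process, and their expected number is $h/(1-h)$. As $m\to\infty$ and $\delta\to0$, monotone convergence gives

$$\mathbb E\nu\ \longrightarrow\ he^{-3}\cdot e^{-(3-h)}\cdot\frac h{1-h}\cdot e^{-(3-h)}\ >\ 9 .$$

The first factor is the probability that $z$ has exactly one child and that it is low. The second is the probability that $y'$ has no medium child. The last is the probability that a given low descendant produces a seed.

Fix $m\ge30$ and $0<\delta<1-h$ with $\mathbb E\nu>8$. For large $N$ the number of new seeds conditionally dominates the product of $\nu$ and an independent Bernoulli$(1/2)$ variable. The generation sizes thus dominate a fixed Galton–Watson process with bounded offspring of mean greater than 4. By the second moment inequality, generation $\ell$ has at least $2^\ell\ge N^{120}$ seeds with probability bounded away from zero.

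**5. Ports.** From each seed $z$ of generation $\ell$ we try to produce, by successive openings with exactly one child each, a path

$$z,\ y',\ p,\ (p,10).$$

We require that the first two edges flip free coordinates, that $y',p$ have levels in $[\delta,h]$, and that $u(p,10)\in(1,2]$. Finally we open $(p,10)$ and require that it has no child. Each trial stops at the first failed requirement.

The separation of different lines in step 3 concerns coordinates of $Q$, so it also covers these openings. The only earlier tree state in a middle layer is the root, and $d(p,v)\ge4$. Hence $(p,10)$ is uninspected until $p$ is opened, and its previously inspected neighbours other than $p$ are high.

Each trial therefore succeeds with conditional probability at least a constant times $1/N$. It then yields a port $p$ with $\rho(v,p)\le\ell+1\le N$, and different seeds yield different ports. With probability tending to 1, the $N^{120}$ trials give at least $N^{118}$ ports. Altogether the exploration succeeds with probability at least $N^{-3}$.

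**6. Covering.** Choose greedily a set $W$ of vectors of weight 13, supported on $J$, with mutual distances at least 3. We obtain $|W|\ge\binom{|J|}{13}/|J|^2\ge N^5$.

For $x\in Q$, the explorations started at $x+w$, $w\in W$, are confined to disjoint deterministic sets of states. They are independent, and all fail with probability at most $e^{-N^2}$. A union bound over $x$ completes the proof. ■

**Proof of Proposition 1:**

**1. Bridges.** Call $v\in Q$ *clear* if $(v,10)$ and $(v,01)$ are high. Points fail to be clear independently, each with probability at most $6/N$. Except with probability $4^N(6/N)^{N/60}$, every point of $Q$ has fewer than $N/60$ neighbours that are not clear. Condition on levels outside the top layer for which this and the conclusion of Lemma 1 hold.

Let $p\ne p'$ be ports with $j=d(p,p')\le27$, and let $p=v_0,\dots,v_j=p'$ be a geodesic. Since $27+28N/60<N-2$, there is a coordinate $i$, not used by the geodesic, such that all of $v_0+e_i,\dots,v_j+e_i$ are clear. Fix the path

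$$p,\ v_0+e_i,\ \dots,\ v_j+e_i,\ p',$$

which has at most 30 points.

Let $F(p,p')$ be the event that the copy of this path in the top layer has all levels in $[\delta,h]$, and that all its other top-layer neighbours are high. Its probability is at least

$$\Big(\frac{h-\delta}N\Big)^{30}\Big(1-\frac3N\Big)^{30N}\ \ge\ N^{-31}.$$

The states $(p,01)$ and $(p',01)$ are high because $p,p'$ are ports. So on $F(p,p')$ the copy is a basin, and $(p,10)$, $(p',10)$ are gates. The basins of $p$ and $p'$ are then within distance 2 in the basin graph.

**2. Cells.** Choose a maximal set of rich ports with mutual $\rho$-distances greater than $2N$, and call them *centres*. Assign every port within $\rho$-distance $2N$ of some centre to a nearest centre. Every rich port is assigned, and every centre receives at least $N^{118}$ ports.

For $x\in Q$ choose an assigned port $p(x)$ within distance 13, taking $p(x)=x$ if $x$ is itself an assigned port. The *cell* of a centre consists of all $x$ for which $p(x)$ is assigned to it. The cells partition $Q$, each has at least $N^{118}$ points, and $p(x)$ lies in the cell of $x$.

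Two cells are *linked* if $F(p,p')$ occurs for assigned ports $p,p'$ in them. The basins of their centres are then within distance $4N+2$.

**3. Expansion.** Let $A$ be a union of $k\ge1$ cells with $|A|\le|Q|/2$. We use the edge-isoperimetric inequality of the cube [11] in its weak form: a set $A$ containing at most half of the points has at least $|A|$ boundary edges.

For a boundary edge $\{x,x'\}$ with $x\in A$, the event $F(p(x),p(x'))$ depends only on top-layer levels above points within distance 42 of $x$. Greedily select at least $|A|N^{-85}$ boundary edges whose endpoints $x$ have mutual distances greater than 84. The corresponding events are independent, and the ports $p(x')$ are distinct and lie outside $A$.

By the Chernoff bound, at least $|A|N^{-116}/2$ of these events occur, except with probability

$$\exp(-|A|N^{-116}/8)\le\exp(-kN^2/8).$$

There are at most $2^{Nk}$ unions of $k$ cells. So, except with probability $e^{-N^2/9}$, adding all linked cells to any such $A$ multiplies its size by at least $1+N^{-116}/2$.

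Starting from any cell, at most $2N^{117}$ such enlargements cover more than half of $Q$. Any two cells are therefore joined by at most $4N^{117}$ links.

Let $\mathcal B$ consist of the basins of the assigned ports. Their mutual distances are at most $4N^{117}(4N+2)+4N\le N^{119}$. Every state is within distance $13+2$ of an assigned port. The three exceptional probabilities sum to less than $4^{-N}$. ■

### A.2 Proof of Theorem 1

**Proof:** Assume the conclusion of Proposition 1 and $\max_x|\xi(x)|\le2\sqrt N$. The latter fails with probability at most $2(2e^{-2})^N$, so both hold with probability at least $1-2^{-N}$. Neither involves $f$ or $b$.

**1. Cost gaps.** We have $c=f+\varphi(u)$ with $\varphi(v)=s\,\Phi^{-1}(v/N)$. For fixed $0<v'<v$, the Gaussian tail asymptotics give

$$\varphi(v)-\varphi(v')=(1+o(1))\,\frac{s\log(v/v')}{\sqrt{2\log N}}. \tag{4}$$

Put

$$R=\varphi(3)-\varphi(\delta),\qquad g=\min\{\varphi(h+\delta)-\varphi(h),\ \varphi(3)-\varphi(2)\}.$$

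By (4), $g\ge2\kappa R$ for an absolute constant $\kappa\in(0,1)$, and $g\ge2m$ if $K$ is large enough. Since $f$ is Lipschitz, we obtain:

- **(G1)** For a basin $B$, $\min_{\partial B}c-\max_Bc\ge g-m\ge\kappa R$.
- **(G2)** For a gate $z$ and a high state $w$ with $d(w,z)\le2$, $c(w)-c(z)\ge g-2\ge\kappa R$.
- **(G3)** Neighbours with levels in $[\delta,3]$ differ in cost by at most $R+1\le2R$.

Define

$$a_2=\frac{122}\kappa,\qquad a_1=\frac{2a_2+123}\kappa,\qquad t_i=\frac R{a_i\log N}\ \ (i=1,2),\qquad t_3=s\sqrt N .$$

**2. Moving within a basin.** Let $w\ne y$ lie in a basin $B$. Start at $w$, use temperature $t_1$, and stop on reaching $y$ (success) or leaving $B$ (failure).

Apart from holding steps, this is the random walk with edge conductances $\exp(-\max\{c(x),c(x')\}/t_1)$. The probability that an excursion from $w$ meets a set $A$ is proportional to the effective conductance $\mathcal C(w,A)$, see [15, Ch. 2]. Considering the first excursion that meets $\{y\}\cup(S\setminus B)$, we get

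$$\mathbf P(\text{failure})\le\frac{\mathcal C(w,S\setminus B)}{\mathcal C(w,\{y\})}\le\frac{mN\exp(-\min_{\partial B}c/t_1)}{m^{-1}\exp(-\max_Bc/t_1)}\le m^2N^{1-\kappa a_1}. \tag{5}$$

Here the numerator is bounded by the total conductance of the edges leaving $B$, and the denominator by the conductance of one path in $B$. The last inequality is (G1).

By (G3), every step within $B$ has probability at least $N^{-1-2a_1}$. From any point of $B$ there is a path to $y$ of at most $m$ steps. The expected duration is therefore at most $D:=mN^{m(1+2a_1)}$.

**3. Crossing a gate.** Let $z$ be a gate between $y\in B$ and $y'\in B'\ne B$. A *round* starts at $y$ with one step at temperature $t_2$, and continues as follows.

- If the candidate is rejected, the round ends.
- If the step leads into $B\setminus\{y\}$, we use step 2 to return to $y$. The round fails if step 2 fails.
- If the step leads to $z$, we use $t_1$ until $z$ is left. A move to $y$ ends the round, a move to $y'$ is a success, and any other move is a failure.
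- If the step leads to a high state, the round fails.

By the definition of a gate these are all the cases. Put $\alpha_0=\alpha(y,t_2,z)$, so that $\alpha_0\ge N^{-2a_2}$ by (G3).

By (G1), the moves from $z$ to $y$ and $y'$ are downhill and have probability $1/N$ each. By (G2), all other moves from $z$ together have probability at most $N^{-\kappa a_1}$. So a round succeeds with probability at least $\alpha_0/(3N)$, and a visit to $z$ ends in failure with probability at most $N^{1-\kappa a_1}$.

By (G2), a high neighbour of $y$ is accepted with probability at most $\alpha_0N^{-\kappa a_2}$. Together with (5), a round fails with probability at most $\alpha_0N^{-\kappa a_2}+m^2N^{1-\kappa a_1}$.

Repeat rounds until the first success or failure. The rounds are independent, so

$$\mathbf P(\text{failure})\le3N^{1-\kappa a_2}+3m^2N^{2+2a_2-\kappa a_1}\le N^{-120}. \tag{6}$$

By Wald's identity the expected duration is at most $3N^{1+2a_2}(1+N+D)$.

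**4. Reaching the target.** An *attempt* from a state $x$ has three parts. Choose states $w,w'$ in basins of $\mathcal B$ with $d(x,w)\le15$ and $d(w',b)\le15$.

- Use $t_3$ to follow a fixed geodesic from $x$ to $w$.
- Use steps 2 and 3 to go from $w$ to $w'$ along a shortest path in the basin graph.
- Use $t_3$ to follow a fixed geodesic from $w'$ to $b$.

The attempt ends at the first failure, or at the first step that does not advance along the required geodesic.

Neighbouring costs differ by at most $1+4s\sqrt N\le5t_3$. Each geodesic step therefore has probability at least $e^{-5}/N$. The middle part has at most $2N^{119}+1$ phases, and by (5) and (6) it succeeds with probability at least $1/2$.

Thus, uniformly in $x$, an attempt succeeds with probability at least $\frac12(e^5N)^{-30}$ and has polynomial expected duration. After a failed attempt we begin another from the current state. This is a feedback schedule with values in $\{t_1,t_2,t_3\}$ and with $\mathbf EH_b\le N^C$, for an absolute integer $C\ge2$.

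**5. Removing the memory.** Let $V(x)\le N^C$ be the infimum of $\mathbf E[H_b\mid X_0=x]$ over feedback schedules with these three values. Let $q_t$ be the transition matrix at temperature $t$. Conditioning on the first step gives, for $x\ne b$,

$$V(x)\ \ge\ 1+\min_{t\in\{t_1,t_2,t_3\}}\sum_yq_t(x,y)V(y).$$

Let $\tau(x)$ attain the minimum, and put $\tau(b)=t_1$. Under $T_n=\tau(X_n)$, the process $V(X_{n\wedge H_b})+n\wedge H_b$ is a supermartingale. Since $V\ge0$, it follows that $\mathbf E[H_b\mid X_0=x]\le V(x)$. ■

**Remark.** If $\xi$ has density $\frac12e^{-|\xi|}$, then (4) becomes $\varphi(v)-\varphi(v')=s\log(v/v')$. Moreover $\max|\xi|\le2N$ except with probability $(2e^{-2})^N$. The proof therefore applies to all $s$ above an absolute constant, with $t_3=sN$.

### A.3 Proof of Theorem 2

We absorb the choice of the rule by running it many times on one landscape. This is a standard device in lower bounds for algorithms with preprocessing; see [5] for a trade-off of the same form.

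**Proof: 1.** Fix a blind rule and $b$. A run of $L$ steps *evaluates* the states $X_0,Y_1,\dots,Y_L$. Under the joint law of landscape and run, each of these is uniform on $S$. Indeed, translating both the landscape and $X_0$ preserves their law and translates the run. Hence a run evaluates a point of a fixed set $A$ with probability at most

$$(L+1)|A|\,2^{-N}. \tag{7}$$

The same bound holds if the costs on $A$ are fixed arbitrarily, since they have no influence before a point of $A$ is evaluated.

**2.** Let $p=\mathbf P(H_b\le L)$, a function of the landscape. Perform $j$ runs that are independent given the landscape. All of them hit $b$ with probability $\mathbb Ep^j$.

Before each run, let $A$ consist of $b$ and all previously evaluated states. Then $|A|\le j(L+1)$. Conditionally on the earlier runs and the costs they observed, the costs outside $A$ are still independent with their original law. The next run can hit $b$ only if it evaluates a point of $A$. By (7),

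$$\mathbb Ep^j\le\big(j(L+1)^22^{-N}\big)^j .$$

By Markov's inequality, $p>2j(L+1)^22^{-N}$ has probability at most $2^{-j}$. Take $j=k+2N$ and sum over the at most $2^{k+N}$ pairs of a rule and a target. This proves (a).

**3.** Except with probability $2^{-N}$, all absolute cost differences between neighbours lie in $[8^{-N},4N]$. Assume this, and let

$$\Gamma=\{\exp(i4^{-N}):\ i\in\mathbb Z,\ |i|\le5N4^N\},\qquad|\Gamma|\le8^N .$$

Every $t\in[0,\infty]$ can be replaced by a point of $\Gamma$ so that no acceptance probability changes by more than $4^{-N}$. For $t\in[e^{-5N},e^{5N}]$ this holds because $\lambda\mapsto\exp(-\Delta e^{-\lambda})$ has derivative at most 1 for every $\Delta>0$. For $t\le e^{-5N}$ all uphill acceptance probabilities are at most $4^{-N}$, and for $t\ge e^{5N}$ they are at least $1-4^{-N}$.

Rounding the first $L$ temperatures thus changes $\mathbf P(H_b\le L)$ by at most $L4^{-N}$. The sequences in $\Gamma^L$ form a fixed family of blind rules, to which (a) applies with $k=3NL$. Every open-loop schedule therefore satisfies

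$$\mathbf P(H_b\le L)\le2(3NL+2N)(L+1)^22^{-N}+L4^{-N}\le7N(L+1)^32^{-N}.$$

■

### A.4 Proof of Theorem 3

**Proof: 1.** Put $\pi=\pi_{\vartheta_0}$, $\beta=1/\vartheta_0$, $\sigma=\min\{\beta,1\}/2$, $\gamma=\sigma/8$ and $U=\{x:c(x)\le-2\gamma N\}$.

The number of states with $c\le-\sigma N$ is binomial with mean $2^N\Phi(-\sigma\sqrt N)$. With probability tending to 1 it exceeds $2^Ne^{-\sigma^2N}$, and then

$$\sum_xe^{-\beta c(x)}\ge2^Ne^{(\beta\sigma-\sigma^2)N}\ge2^Ne^{4\beta\gamma N}.$$

Also $\mathbb E|U|\le2^Ne^{-2\gamma^2N}$. Hence, with probability tending to 1,

$$\pi(S\setminus U)\le e^{-2\beta\gamma N}\qquad\text{and}\qquad|U|\le2^Ne^{-\gamma^2N}. \tag{8}$$

**2.** Let $U'$ be the set of states that have a neighbour of cost at most $-\gamma N$. The measure $\pi$ conditioned on even parity depends only on the costs of even states. Whether an even state lies in $U'$ depends only on the costs of odd states. The same is true with the parities exchanged, so

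$$\mathbb E\,\pi(U')\le2Ne^{-\gamma^2N/2}.$$

With probability tending to 1 we thus have $\pi(U')\le e^{-\gamma^2N/4}$. At temperature $\vartheta_0$, a state in $U\setminus U'$ is left with probability at most $e^{-\beta\gamma N}$ per step.

**3.** To prove (a), put $n_0=N^{C+2}$. Run the first $N^2$ steps at $\vartheta_0$. The coordinates proposed in these steps are independent and uniform. We can therefore compute from them a target $b$ whose law is within $2^NN^{-N^2}$ of $\pi$.

Next use the map of Theorem 1 for $b$, until $b$ is hit or time $n_0$ is reached. From then on use $\vartheta_0$. Since $t_1\to\infty$ for $s=\sqrt N$, all temperatures are at least $\vartheta_0$.

Each block of $2N^C$ steps hits $b$ with conditional probability at least $1/2$, and at least $N$ blocks are available. By step 2,

$$\mathbf P(X_{n_0}\ne b)\le2^{-N}+\mathbf P(b\notin U\setminus U')+n_0e^{-\beta\gamma N},$$

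which is exponentially small. So the law of $X_{n_0}$ is exponentially close to $\pi$. After time $n_0$ the distance to $\pi$ cannot increase.

It remains to obtain the form (2). For each $1\le n<n_0$ there are finitely many histories. Increase the temperatures by arbitrarily small amounts so that different histories give different values of $T_n$. Then $(X_n,T_n)$ determines the history, and (2) holds. By continuity of (1), the law of $X_{n_0}$ changes arbitrarily little.

**4.** To prove (b), apply Theorem 2 with $k=L=\lfloor e^{\varepsilon N}\rfloor$. For all the schedules in question and all $n\le L$, (8) gives

$$\mathbf P(X_n\in U)\le|U|\cdot7N(L+1)^32^{-N}\le56N\,e^{(3\varepsilon-\gamma^2)N}.$$

On the other hand $\pi(U)\ge1-e^{-2\beta\gamma N}$. Both assertions follow for sufficiently small $\varepsilon$. ■
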